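\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{A Short Proof of the Stability Region of Two-Node Channel-Aware Random Access with Memoryless Channels and Estimation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeon and Ephremides described the stability region of two buffered nodes that use channel-aware random access (CARA) with imperfect channel state information (CSI) and multipacket reception (MPR). We give a short proof of their theorem for channel states and estimates that are independent from slot to slot. The converse follows from watching one queue until it empties, and the shape of the region follows from one algebraic identity. The proof needs no dominant system, no steady-state queue probability, and no differentiation. Independence over time is used in the original derivation as well, although the original model admits any stationary channel. We show that it cannot be dropped, since the theorem fails for a two-state Markov channel. The achievability half remains true for jointly stationary and ergodic channels and estimates, with initially empty queues.
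\end{abstract}

\begin{IEEEkeywords}
Slotted ALOHA, imperfect channel state information, interacting queues, stability region, optional stopping
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{ireless} nodes that share a receiver can avoid central scheduling by transmitting at random, as in ALOHA \cite{abramson}. On fading links, a node can also hold back its attempts until its own channel looks favorable \cite{adireddy,qin}. This is known as channel-aware random access (CARA). When traffic is bursty, a basic question is which arrival rates the protocol can carry with stable queues. The question is delicate even for two nodes, because a node causes interference only while it has packets, so that each queue affects the service of the other.

We first recall how this question has been answered. Tsybakov and Mikhailov \cite{tsybakov} settled the two-node collision channel. Rao and Ephremides \cite{rao} derived the same region from \textit{dominant systems}, in which an empty node sends dummy packets, and Szpankowski \cite{szpankowski} developed that method further. It was carried over to multipacket reception (MPR) in \cite{naware}, to CARA with perfect channel state information (CSI) in \cite{fanous}, and to CARA with estimation errors by Jeon and Ephremides \cite{jeon}. The proof in \cite{jeon} fixes the transmission probabilities, builds two dominant systems, and computes the probability of an empty queue in each. It then applies Loynes' theorem and transfers instability back to the real system. Finally, it maximizes the resulting bounds over the transmission probabilities, by differentiation and a study of the active constraints. The region for fixed probabilities can also be obtained from the classification of random walks in the quarter plane \cite{fmm}, which has proofs by quadratic forms \cite{fayolle} and by martingales \cite{rosenkrantz}. That route needs a case analysis of the drifts and leaves the maximization still to be done.

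In this paper, we prove the main theorem of \cite{jeon} (Theorem 3.1 there) without finding the region for fixed transmission probabilities. The service rates are affine in the transmission probability of each node. Hence, while one queue stays busy, the average service is that of a \textit{saturated} system in which the other node uses a smaller probability. We run the system until a long queue empties and check that the other queue has grown only negligibly. This shows that stable arrival rates cannot exceed the rates of some saturated system. After a rescaling, the saturated rates are those of a collision channel, and their boundary can be read off.

Several ingredients are known. The identification of the stability region with the saturated throughput region goes back to \cite{tsybakov} and is studied for MPR channels in \cite{luo}. The description of a boundary point by one saturated node and reduced probabilities for the others appears in \cite{bordenave}. Our achievability step is the standard drift argument; see \cite{fayolle} for quadratic test functions and \cite{kompalli} for drift criteria applied to ALOHA. That the efficient probabilities on a collision channel sum to one is classical \cite{massey,xie}. Our first contribution is the short converse, which we have not seen elsewhere, and the resulting proof from textbook facts on Markov chains. The second concerns the hypotheses. The model in \cite{jeon} allows arbitrary stationary channels, but the derivation there treats the queue lengths as a Markov chain and the current channel states as independent of them. We prove the theorem, for all parameter values, under the slot-to-slot independence that justifies those steps. We show that it is false for general stationary channels, and that its achievability half holds in the stationary ergodic case from an empty start.

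Section \ref{sec:system} fixes the model, and Section \ref{sec:main} states the theorem. The whole proof is in Section \ref{sec:analysis}. Section \ref{sec:memory}, which that proof does not use, treats channels with memory. Section \ref{sec:conclusion} concludes.

\section{System Model}\label{sec:system}

Two nodes with unlimited buffers send to one receiver in slotted time. Starting from an arbitrary fixed state, the queue lengths evolve as
\begin{equation*}
Q_i(n+1)=Q_i(n)-D_i(n)+A_i(n),\qquad i=1,2,
\end{equation*}
where $D_i(n)\in\{0,1\}$ indicates a successful transmission. The arrivals $A_i(n)$ are Bernoulli with mean $\lambda_i$. They are independent of one another and of all other sources of randomness.

In slot $n$, the channel of node $i$ is in a state $C_i(n)\in\{G,B\}$, \textit{good} or \textit{bad}, with probabilities $\pi_i^G$ and $\pi_i^B$. The node sees an estimate $\tilde C_i(n)$, which is wrong with probability $\epsilon_i^G$ in state $G$ and $\epsilon_i^B$ in state $B$. If $\tilde C_i(n)=G$ and $Q_i(n)>0$, the node transmits with probability $p_i$, using an independent coin. Otherwise it is silent. The pairs $(C_i,\tilde C_i)$ of the two nodes are independent. Except in Section \ref{sec:memory}, they are also independent from slot to slot. We write
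\begin{equation*}
g_i=\pi_i^G(1-\epsilon_i^G),\qquad b_i=\pi_i^B\epsilon_i^B
\end{equation*}
for the probabilities of a correct and of a false estimate $G$. We take $g_i>0$, since otherwise node $i$ never succeeds and the formulas of \cite{jeon} are undefined.

A packet sent on a bad channel is lost. A packet sent by node 1 on a good channel is decoded with probability $q_1=q_{1|\{G\}}$ if node 2 is silent, $q_{1|\{G,B\}}$ if node 2 transmits on a bad channel, and $q_{1|\{G,G\}}$ if node 2 transmits on a good one. Here $q_1>q_{1|\{G,B\}}>q_{1|\{G,G\}}$. The corresponding probabilities for node 2 are $q_2>q_{2|\{B,G\}}>q_{2|\{G,G\}}$. Decoding uses fresh randomness in each slot, and the two outcomes within a slot may have any fixed joint law. Thus $\bs Q(n)$ is a Markov chain on $\mathbb Z_+^2$ whose coordinates change by at most one per slot.

As in \cite{jeon,szpankowski}, the system is \textit{stable} if each $Q_i(n)$ converges in law to a proper distribution. The \textit{stability region} $\mathfrak S$ is the set of $\bs\lambda=(\lambda_1,\lambda_2)$ for which some $\bs p\in[0,1]^2$ makes the system stable. Inequalities between vectors are componentwise, and $\mathcal F_n$ denotes the history before slot $n$.

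We use three standard facts about Markov chains on a countable set \cite{bremaud}. Passage times include the return time from a state to itself.
\begin{itemize}
\item[(F1)] \textit{Foster's criterion.} Let a state $o$ be accessible from every state. Suppose that the expected one-step change of some nonnegative function is finite everywhere, and at most a negative constant outside a finite set. Then all mean passage times to $o$ are finite.
\item[(F2)] If all mean passage times to an aperiodic state are finite, the chain converges in law to a proper distribution from every initial state.
\item[(F3)] If no state is positive recurrent, the probability of being in any given finite set tends to zero. A positive recurrent class is closed, and all mean passage times within it are finite.
\end{itemize}

\section{Stability Region with Imperfect CSI}\label{sec:main}

This section states the results, whose proofs are given in Section \ref{sec:analysis}. Following \cite{jeon}, put
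\begin{align*}
\Psi_1&=g_2\,(q_1-q_{1|\{G,G\}})+b_2\,(q_1-q_{1|\{G,B\}}),\\
\Psi_2&=g_1\,(q_2-q_{2|\{G,G\}})+b_1\,(q_2-q_{2|\{B,G\}}).
\end{align*}
Since $g_j>0$ and $g_j+b_j\le1$, we have $0<\Psi_i\le q_i$. For $\bs u\in[0,1]^2$, define the \textit{saturated rates}
\begin{equation}\label{eq:mu}
\bs\mu(\bs u)=\bigl(g_1u_1(q_1-\Psi_1u_2),\ g_2u_2(q_2-\Psi_2u_1)\bigr),
\end{equation}
and let
\begin{equation*}
\Lambda=\{\bs\lambda\ge\bs0:\ \bs\lambda\le\bs\mu(\bs u)\text{ for some }\bs u\in[0,1]^2\}.
\end{equation*}

\begin{lemma}\label{lem:sat}
Let the channel states and estimates be independent from slot to slot.
\begin{itemize}
\item[(a)] If $\lambda_i<\mu_i(\bs p)$ for $i=1,2$, the system is stable under $\bs p$.
\item[(b)] If the system is stable under some $\bs p$, then $\bs\lambda\in\Lambda$.
\end{itemize}
\end{lemma}

The boundary is described by the points $P_Y=(0,g_2q_2)$, $P_X=(g_1q_1,0)$, and
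\begin{align*}
P_1&=\left(\frac{g_1q_2(q_1-\Psi_1)^2}{\Psi_2q_1},\ \frac{g_2\Psi_1q_2}{q_1}\right),\\
P_2&=\left(\frac{g_1\Psi_2q_1}{q_2},\ \frac{g_2q_1(q_2-\Psi_2)^2}{\Psi_1q_2}\right),\\
P_3&=\bigl(g_1(q_1-\Psi_1),\ g_2(q_2-\Psi_2)\bigr).
\end{align*}

\begin{theorem}[Jeon and Ephremides \cite{jeon}]\label{thm:main}
Let the channel states and estimates be independent from slot to slot. If $\Psi_1/q_1+\Psi_2/q_2\ge1$, let $\Gamma$ consist of the segment $P_YP_1$, the arc
\begin{equation}\label{eq:arc}
\sqrt{\frac{\Psi_2\lambda_1}{g_1}}+\sqrt{\frac{\Psi_1\lambda_2}{g_2}}=\sqrt{q_1q_2}
\end{equation}
between $P_1$ and $P_2$, and the segment $P_2P_X$. Otherwise, let $\Gamma$ consist of the segments $P_YP_3$ and $P_3P_X$. Then $\Gamma$ is the boundary of the stability region in the first quadrant. More precisely, $\Lambda$ is the closed region enclosed by $\Gamma$ and the axes, and
\begin{equation*}
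\Lambda\setminus\Gamma\ \subseteq\ \mathfrak S\ \subseteq\ \Lambda .
\end{equation*}
\end{theorem}

As in \cite{jeon}, nothing is asserted about stability on $\Gamma$ itself. Perfect CSI is the case $\epsilon_i^G=\epsilon_i^B=0$. ALOHA without CSI is the case $\epsilon_i^G=0$, $\epsilon_i^B=1$, in which the estimate is always $G$. The theorem then gives the region of \cite{naware} in the form quoted in \cite[Theorem 3.2]{jeon}.

\section{Analysis Using One Emptying Time}\label{sec:analysis}

Let $U_i(n)=p_i$ if $Q_i(n)>0$, and $U_i(n)=0$ otherwise. Given $\mathcal F_n$, node 1 transmits on a good channel with probability $g_1U_1(n)$. Independently, node 2 transmits on a good channel with probability $g_2U_2(n)$ and on a bad one with probability $b_2U_2(n)$. This lowers the decoding probability of node 1 from $q_1$ to $q_1-\Psi_1U_2(n)$. The same holds with the nodes exchanged, so
\begin{equation}\label{eq:drift}
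E[\bs Q(n+1)-\bs Q(n)\mid\mathcal F_n]=\bs\lambda-\bs\mu(\bs U(n)).
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sat}(a)]
Whenever $Q_i(n)>0$, we have $\mu_i(\bs U(n))\ge\mu_i(\bs p)$. By \eqref{eq:drift}, the expected one-step change of $Q_1^2+Q_2^2$ is therefore at most
\begin{equation*}
2-2\sum_{i=1}^2\bigl(\mu_i(\bs p)-\lambda_i\bigr)Q_i ,
\end{equation*}
which is below $-1$ outside a finite set. Since $\lambda_i<1$ and $\mu_i(\bs p)>0$, the origin is accessible from every state and can be followed by itself. Now apply (F1) and (F2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sat}(b)]
Label the nodes so that
\begin{equation}\label{eq:label}
\lambda_1-\mu_1(\bs p)\le\lambda_2-\mu_2(\bs p).
\end{equation}
Stability makes the laws of $\bs Q(n)$ tight, so by (F3) there is a positive recurrent class $\mathcal C$. Restart the chain from a state of $\mathcal C$. Let $T\ge1$ be a stopping time of finite mean before which one of $U_1,U_2$ keeps its initial value. The increments are bounded, so optional stopping allows us to sum \eqref{eq:drift} over $n<T$. Because $\bs\mu$ is affine in each argument separately, the result is
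\begin{equation}\label{eq:balance}
\bs\lambda-\bs\mu(\bar{\bs u})=\frac{E[\bs Q(T)]-\bs Q(0)}{E[T]},
\qquad\text{where }\ \bar{\bs u}=\frac{E\bigl[\sum_{n<T}\bs U(n)\bigr]}{E[T]}\in[0,1]^2 .
\end{equation}

If $U_1$ or $U_2$ is constant on $\mathcal C$, let $T$ be the return time to the initial state. Then $\bs\lambda=\bs\mu(\bar{\bs u})$, and we are done. Otherwise $p_1,p_2>0$, and each queue is empty in some state of $\mathcal C$ and nonempty in another. Hence $\lambda_1,\lambda_2>0$ and $\mu_2(\bs p)<1$. Two arrivals make both queues nonempty, and any number of slots with two arrivals and no departure from node 2 can follow. So $Q_2$ is unbounded on $\mathcal C$.

Start from $(j,k)\in\mathcal C$ with $k\ge1$, and let $T$ be the first time at which $Q_2=0$. Then $T\ge k$, the mean $E[T]$ is finite by (F3), and $U_2(n)=p_2$ for $n<T$. Put $Z=\max(Q_1-Q_2,0)$, and let $H(n)\in[-2,2]$ be the change of $Q_1-Q_2$ in slot $n$. Then
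\begin{equation*}
Z(n+1)^2\le\bigl(Z(n)+H(n)\bigr)^2\le Z(n)^2+2Z(n)H(n)+4 .
\end{equation*}
If $n<T$ and $Z(n)>0$, both queues are nonempty, so $E[H(n)\mid\mathcal F_n]\le0$ by \eqref{eq:drift} and \eqref{eq:label}. Before $T$, therefore, $Z^2$ grows by at most 4 per slot in conditional expectation. We have $Z(0)\le j$ and $Z(T)=Q_1(T)$. Summing up to $\min(T,m)$ and letting $m\to\infty$, Fatou's lemma gives
\begin{equation*}
E[Q_1(T)^2]\le j^2+4E[T],\qquad\text{and so}\qquad E[Q_1(T)]-j\le2\sqrt{E[T]} .
\end{equation*}
Since $Q_2(T)=0$ and $E[T]\ge k$, equation \eqref{eq:balance} now yields
\begin{equation*}
\bs\lambda\le\bs\mu(\bar{\bs u})+\bigl(2/\sqrt k,\ 0\bigr).
\end{equation*}
Let $k\to\infty$ along a sequence for which $\bar{\bs u}$ converges. The limit shows that $\bs\lambda\in\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Put $\alpha=\Psi_2/q_2$ and $\beta=\Psi_1/q_1$, both in $(0,1]$. Rescale the probabilities and the rates by
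\begin{equation*}
(s,t)=(\alpha u_1,\beta u_2),\qquad
(x,y)=\left(\frac{\Psi_2\lambda_1}{g_1q_1q_2},\ \frac{\Psi_1\lambda_2}{g_2q_1q_2}\right).
\end{equation*}
Then \eqref{eq:mu} becomes $f(s,t)=\bigl(s(1-t),\,t(1-s)\bigr)$ on the rectangle $[0,\alpha]\times[0,\beta]$, and
\begin{equation}\label{eq:slide}
f(s+h,t+h)=f(s,t)+h\,(1-s-t-h)\,(1,1).
\end{equation}
Slide a point of the rectangle parallel to $(1,1)$ toward the line $s+t=1$, until it reaches the line or is about to leave the rectangle. Then $h$ lies between $0$ and $(1-s-t)/2$, so by \eqref{eq:slide} neither coordinate of $f$ has decreased. A point above the line always reaches it, because $|s-t|\le1$. Every point thus ends on the polygonal path $\gamma$ with vertices
\begin{align*}
&(0,\beta),\ (1-\beta,\beta),\ (\alpha,1-\alpha),\ (\alpha,0)&&\text{if }\alpha+\beta\ge1,\\
&(0,\beta),\ (\alpha,\beta),\ (\alpha,0)&&\text{if }\alpha+\beta<1.
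\end{align*}
Hence $\Lambda$ consists of the nonnegative points dominated by a point of $f(\gamma)$.

In the original units, $f$ sends these vertices to $P_Y,P_1,P_2,P_X$ in the first case and to $P_Y,P_3,P_X$ in the second. On the horizontal and vertical pieces of $\gamma$, the map $f$ is affine. On the slanted piece it equals $(s^2,t^2)$ and traces $\sqrt x+\sqrt y=1$, which is \eqref{eq:arc}. So $f(\gamma)=\Gamma$. Along $\gamma$, the coordinate $x$ strictly increases and $y$ strictly decreases. (If $\beta=1$ or $\alpha=1$, the horizontal or vertical piece, respectively, is a single point.) It follows that $\Lambda$ is the region enclosed by $\Gamma$ and the axes, and that each point of $\Lambda\setminus\Gamma$ is smaller in both coordinates than some point $\bs\mu(\bs p)$ of $\Gamma$. Lemma \ref{lem:sat} gives the two inclusions.
\end{IEEEproof}

\section{Comparison with Time-Correlated Channels}\label{sec:memory}

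In this section, we turn to the stationary channels admitted in \cite[Section II]{jeon}. When a channel has memory, the queue lengths carry information about its present state, and \eqref{eq:drift} can fail. The same problem affects \cite[Section IV]{jeon}, where the success probability of one node, given that the other queue is nonempty, is computed from the unconditional channel law. Only one of the two inclusions survives.

\begin{theorem}\label{thm:memory}
Replace independence from slot to slot by the assumption that $(C_1,\tilde C_1,C_2,\tilde C_2)$ is a stationary ergodic process. Keep the rest of the model, and let the queues start empty.
\begin{itemize}
\item[(a)] The inclusion $\Lambda\setminus\Gamma\subseteq\mathfrak S$ still holds.
\item[(b)] The inclusion $\mathfrak S\subseteq\Lambda$ can fail, even with perfect CSI and aperiodic Markov channels.
\end{itemize}
\end{theorem}

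\begin{IEEEproof}
(a) We use the monotonicity argument of Loynes \cite{loynes}. By the proof of Theorem \ref{thm:main}, there is a $\bs p$ with $\lambda_i<\mu_i(\bs p)$ for both $i$. Let $(S_1(n),S_2(n))$ be the departures that occur in slot $n$ if both queues are nonempty, and let $S_i'(n)$ be the departure if only queue $i$ is nonempty. Given the channel states, estimates, and coins, interference can only lower a success probability. We may therefore draw these variables, with fresh randomness in each slot, so that $S_i(n)\le S_i'(n)$. Together with the arrivals they form a stationary ergodic sequence, and $E[S_i(n)]=\mu_i(\bs p)$.

With this construction, $\bs Q(n+1)$ is a nondecreasing function of $\bs Q(n)$. A copy of the system started empty at time 1 thus stays below $\bs Q$, and by stationarity its state at time $n+1$ has the law of $\bs Q(n)$. Hence $\Pr[Q_i(n)<x]$ is nonincreasing in $n$ and has a limit. Moreover, $Q_i$ is bounded above by the single queue with arrivals $A_i$ and services $S_i$. Loynes' theorem \cite{loynes} states that an initially empty queue with jointly stationary ergodic arrivals and services is stable if the mean arrival is less than the mean service. The limit is therefore proper.

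(b) Take perfect CSI, $q_1=q_2=1$, and $q_{1|\{G,G\}}=q_{2|\{G,G\}}=0$. The other two decoding probabilities play no role. Channel 1 is always good. Channel 2 is the stationary Markov chain that moves from $G$ to $B$ with probability one and from $B$ to $G$ with probability $9/10$. Then $g_1=\Psi_2=1$ and $g_2=\Psi_1=9/19$, so
\begin{equation*}
\mu_1(\bs u)\,\mu_2(\bs u)=u_1(1-u_1)\cdot g_2u_2(1-g_2u_2)\le\frac1{16}.
\end{equation*}
The rates $\bs\lambda=(1/4,\,2/7)$ have product $1/14$ and hence lie outside $\Lambda$. We show that they are stable under $\bs p=(1,1)$.

Begin a new \textit{frame} at each slot with $C_2=G$. The frame lengths are independent and identically distributed, are at least 2, and have mean $19/9$. The queue lengths at the starts of frames form a Markov chain. Let $L=4Q_1+3Q_2$. The arrivals in one frame add on average
\begin{equation*}
\frac{19}{9}\left(4\cdot\frac14+3\cdot\frac27\right)=4-\frac5{63}
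\end{equation*}
to $L$. For the departures, there are two cases away from the origin.
\begin{itemize}
\item If the frame starts with $Q_1>0$, node 1 delivers a packet by the second slot, in which node 2 is silent. This removes at least 4 from $L$.
\item If it starts with $Q_1=0<Q_2$, node 2 delivers a packet in the first slot. With probability $1/4$, a packet reaches node 1 in that slot and is delivered in the next. This removes on average at least $3+4\cdot\frac14=4$.
\end{itemize}
The drift of $L$ per frame is thus at most $-5/63$ away from the origin, and frames without arrivals lead to the origin. By (F1) and Wald's identity, the chain $(Q_1,Q_2,C_2)$ has finite mean passage times, counted in slots, to $(0,0,G)$. That state can recur after two or after three slots, so it is aperiodic. Stability follows from (F2).
\end{IEEEproof}

The example does not rest on its extreme parameter values. The bound on departures involves only the first two slots of a frame, and so depends on the state only through $\min(Q_1,2)$ and $\min(Q_2,2)$. The negative drift thus comes from finitely many strict inequalities that are continuous in the parameters. These inequalities, and the relation $\bs\lambda\notin\Lambda$, persist if $q_{i|\{G,G\}}$, $\pi_1^B$, and the error probabilities are made small and positive, with channel 1 and the errors drawn afresh in each slot.

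\section{Concluding Remarks}\label{sec:conclusion}

For two nodes whose channels and estimates are independent over time, the theorem of Jeon and Ephremides follows from Foster's criterion, the balance equation \eqref{eq:balance} over one emptying time, and the identity \eqref{eq:slide}. The proof bypasses the exact region for a fixed $\bs p$ \cite[Lemma 3.1]{jeon} and does not reprove it. With channel memory, the stability region can be strictly larger than the one-slot statistics predict, and we have not determined it in that case. The converse is also specific to two nodes. With three, keeping one queue busy leaves a product of two fluctuating transmission probabilities, which cannot be averaged as in \eqref{eq:balance}.

\end{document}
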